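# Cascade-Broadcast Source Coding with Adaptive Actions Taken in Turns: An Exact Lossless Region with No Finite-Letter Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A side information "vending machine" (VM) lets a decoder control, at a cost, how it measures the source. Adapting the actions to past measurements is known to be useless in several networks with one measuring node. For the cascade-broadcast network with two measuring nodes, the question was left open. This paper considers lossless reconstruction, with each decoder scanning the samples in their natural order and adapting to its own measurements. The rate-cost region is determined for any number of decoders that take turns: on each sample, one decoder named by the broadcast message takes a private action that affects only its own measurement, while the others observe independent outputs of a common channel. No degradedness is assumed. The region is governed by a "join" of mutual informations, and it is achieved by masking control signals with bin indices of earlier data. Adaptation can strictly lower the rate, and the cut-set bound can be loose. The region is computable to any accuracy. Nevertheless, already for two decoders, one link and no costs, no finite-letter formula with bounded auxiliary alphabets gives the optimal rate for all sources and VMs. This last conclusion also holds for two separate VMs operated simultaneously, whose general region remains open.

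## I. Introduction

In the VM model of Permuter and Weissman [2], the decoder selects actions that determine the channel from the source to its side information. The message then has two tasks: it steers the measurements and it describes the source. Ahmadi, Choudhuri, Simeone and Mitra [1] studied how these tasks share the links of cascade and cascade-broadcast networks. In every model they solved, a code with a few layers is optimal, with the control information in the base layer. In the models where they allowed actions to adapt to past measurements, adaptation gave no gain.

Those adaptive models have a single measuring node. Adaptation at two nodes with different side information is left unresolved in [1, Sec. IV], where even its definition is identified as a difficulty. Indeed, two nodes that have seen different data cannot in general compute the same next action.

We keep the common action of [1] and let it hand the controls to one node at a time. That node adapts a private action to its own past. This has a large effect, although no private action changes the channel of another node. Control information can now be hidden from the nodes that do not need it. When those nodes later infer it from their measurements, they also learn the data that hid it. The decoders thereby obtain the benefit of a many-round conversation, even when no link connects them.

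### A. Related Work

Chia, Asnani and Weissman [3, Theorem 1] solved lossless broadcasting with non-adaptive actions, and [1, Proposition 2] added the cascade links. These are the closest results to ours. Correlated sources with actions over networks are studied in [7]. Adaptation is shown to be useless for point-to-point and two-way models in [4], [5]. It can help when a second decoder observes the actions themselves [6, Remark 1], a mechanism that is absent here.

Several of our tools have precedents. Concavity of a difference of mutual informations characterizes the less noisy order [8]. Alternating envelopes were used by Zalgaller [9] to write a function as a difference of convex functions. They were also used by Ma and Ishwar [10] and by Liu, Cuff and Verdú [11] to describe unlimited interaction. The staircase argument in Appendix D is in the spirit of [10]. Our code builds on the modulo-sum scheme of [3] and on interactive decoding [12]. As in distributed decode-forward [13], the encoder computes the entire exchange in advance.

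Körner [14] asked what a single-letter characterization should mean; see [18] for recent work on this question. Uncomputability, as in [17], is one obstruction to such characterizations, but it cannot apply to a computable region. We use instead a definability theorem of Bianconi [19]. Broader notions of a single-letter formula, which allow unbounded auxiliary alphabets [15], [16], are outside the scope of our negative result.

### B. Contributions

- *Rate-cost region* (Sec. II-C): We characterize the lossless region for $K$ decoders that take turns. For $K=2$ the two channels seen on a sample are arbitrary. For $K>2$ the decoders that are not in control see statistically identical channels. The converse rests on a chain rule for the join that remains valid under adaptation.
- *Evaluation* (Secs. II-C and II-D): The region can be approximated to any prescribed accuracy, and the join has a closed form for binary inputs. An example separates the optimal rate from both the non-adaptive rate and the cut-set bound.
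- *No finite-letter formula* (Sec. III): For two decoders and certain fixed alphabets, the optimal rate, as a function of the source and the VM, has no formula involving finitely many random variables with bounded alphabets. The non-adaptive version of the same problem has a single-letter solution.

All alphabets are finite and logarithms are binary. We write $h$ for the binary entropy function, $[1,K]=\{1,\dots,K\}$ and $x^\pm=\max\{\pm x,0\}$. For a function $G$ of a probability mass function (pmf), $G(X)$ is its value at the pmf of $X$, and $G(X|U)=\sum_u p(u)G(p(\cdot|u))$.

## II. Cascade-Broadcast Source Coding with Adaptive Actions

We first define the network and the information measure that describes it. The main result follows in Sec. II-C.

### A. System Model

An encoder observes a sequence $X^n$ that is i.i.d. with pmf $p(x)$. It broadcasts a message $M_b$ to decoders $1,\dots,K$ and sends a message $M_1$ to decoder 1. After completing its measurements, decoder $j<K$ sends $M_{j+1}$ to decoder $j+1$. The network of [1, Sec. III] has $K=2$.

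The VM has a *common action* $s\in\mathcal S$ and a *private action* $a\in\mathcal A$, with a finite cost $\Lambda(s,a)\ge0$. A given map $\nu:\mathcal S\to[1,K]$ names the decoder in control. That decoder chooses $a$ and observes the output of $p(y|x,s,a)$. Every other decoder observes an output of $p(z|x,s)$. The channel noises are independent across samples and decoders, and independent of the source. We denote the observation of decoder $j$ on sample $i$ by $V_{j,i}$.

**Definition 1.** An $(n,R_b,R_1,\dots,R_K)$ code has messages $M_b\in[1,2^{nR_b}]$ and $M_j\in[1,2^{nR_j}]$, and consists of maps

$$(M_b,M_1)=\mathrm g_1(X^n),\qquad S^n=\ell(M_b),$$

$$A_i=\ell_{j,i}(M_b,M_j,V_j^{i-1})\quad\text{for } j=\nu(S_i),$$

$$M_{j+1}=\mathrm g_{j+1}(M_b,M_j,V_j^n),\qquad \hat X_j^n=\mathrm h_j(M_b,M_j,V_j^n).$$

The code is *non-adaptive* if the maps $\ell_{j,i}$ ignore $V_j^{i-1}$.

**Definition 2.** A rate tuple is achievable at cost $\Gamma$ if, for every $\epsilon>0$ and all large $n$, some code satisfies

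$$\Pr[\hat X_j^n\ne X^n\text{ for some }j]\le\epsilon,\qquad \frac1n\sum_{i=1}^n\mathrm E[\Lambda(S_i,A_i)]\le\Gamma+\epsilon .$$

The *rate-cost region* $\mathcal R(\Gamma)$ is the closure of the set of such tuples.

### B. The Join of Mutual Informations

For a channel from $X$ to $V$, let $I_V(p)$ denote $I(X;V)$ as a function of the input pmf.

**Definition 3.** Consider finitely many channels with the same input alphabet. A function $G$ of the input pmf is *admissible* if it is nonnegative at the point masses and $G-I_V$ is concave for every channel $V$ in the family. The *join* $\Phi$ of the family is the pointwise infimum of the admissible functions.

For two channels $Y$ and $Z$, we also define

$$\Phi^{(T)}(X)=\sup_{p(u^{2T}|x)}\sum_{t=1}^T\Big[I(U_{2t-1};Y|U^{2t-2})+I(U_{2t};Z|U^{2t-1})\Big],\tag{1}$$

where $U^{2T}-X-(Y,Z)$ is a Markov chain. Here the source is revealed in layers, and the two channels take turns in helping to decode them.

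**Lemma 1.**

(a) The join of any family is admissible and concave. It is at least each $I_V$, and at most the mutual information between $X$ and all the outputs, under any coupling of the channels. If $V$ belongs to the family and $U-X-V$ is a Markov chain, then

$$I(U;V)+\Phi(X|U)\le\Phi(X).\tag{2}$$

(b) For two channels, $\Phi^{(T)}$ increases to $\Phi$.

(c) For two channels, $G\in\{\Phi^{(T)},\Phi\}$ and any random variable $E$,

$$G(X|E)\le G(X)\le G(X|E)+H(E).\tag{3}$$

In particular, $G$ is continuous.

The proof is in Appendix C.

### C. Rate-Cost Region

Given $p(s,a|x)$, information measures are computed under the pmf

$$p(x)\,p(s,a|x)\,p(y|x,s,a)\,p(z|x,s).$$

When the conditioning fixes $(s,a)$, the symbol $\Phi$ refers to the join of $p(y|x,s,a)$ and $p(z|x,s)$. A subscript $j$ restricts a quantity to the samples controlled by decoder $j$. For example,

$$I_j(X;Z)=\sum_{s:\nu(s)=j}p(s)I(X;Z|S=s),\qquad \Phi_j(X|A)=\sum_{s:\nu(s)=j}p(s)\Phi(X|A,S=s).$$

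**Proposition 1.** For the model of Sec. II-A, the region $\mathcal R(\Gamma)$ is the set of nonnegative rate tuples such that

$$R_b\ge I(X;S),\tag{4a}$$

$$R_b+R_j\ge H(X)-I_j(X;Y|A)-\sum_{k\ne j}I_k(X;Z),\tag{4b}$$

$$R_b+\sum_{j\in J}R_j\ge H(X)-\sum_{j\in J}\Phi_j(X|A)-\sum_{k\notin J}I_k(X;Z)\tag{4c}$$

hold for all $j\in[1,K]$ and all nonempty $J\subseteq[1,K]$, under a single pmf $p(s,a|x)$ with $\mathrm E[\Lambda(S,A)]\le\Gamma$.

For two decoders, set $(A_j,V_j)=(A,Y)$ when $\nu(S)=j$. Otherwise let $A_j$ be a constant and $V_j=Z$.

**Corollary 1.** For $K=2$, conditions (4) read

$$\begin{aligned}R_b&\ge I(X;S),\\ R_j+R_b&\ge H(X)-I(X;V_j|S,A_j),\quad j=1,2,\\ R_1+R_2+R_b&\ge H(X)-\Phi(X|S,A).\end{aligned}\tag{5}$$

This follows because (4b) implies (4c) when $|J|=1$.

*Remark 1.* Without private actions, the last inequality in (5) is redundant, and we recover the region of [1, Proposition 2].

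*Remark 2.* The proofs also apply when all the messages $M_j$ come directly from the encoder. In that case the decoders may measure concurrently.

The converse is proved in Appendix A and achievability in Appendix B. The idea of the code is as follows. The source is described in many layers, as in (1). For each layer, the decoder with the better side information needs a shorter bin index. Having decoded the layer, it can compute the additional bits that the other decoder needs. The encoder adds these bits, modulo 2, to the first decoder's control signal for a *later* block. The first decoder removes them and acts. The second decoder later infers the control signal with the help of its own measurements, removes it, and obtains the missing bits. One transmission thus serves as control for one node and as data for the other.

The number of layers in (1) is unbounded. The next result, proved in Appendix C, shows that the region can still be evaluated.

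**Proposition 2.**

(a) For every rational $\epsilon>0$ one can compute an integer $T$, depending only on $\epsilon$ and $|\mathcal X|$, such that $0\le\Phi-\Phi^{(T)}\le\epsilon$ for every pair of channels. Each auxiliary variable in (1) may be limited to $|\mathcal X|+1$ values. Replacing $\Phi$ by $\Phi^{(T)}$ in (4) therefore gives a finite-dimensional inner bound that loses at most $\epsilon$ in $R_b$.

(b) For a binary input with $\Pr[X=1]=p$,

$$\Phi(p)=\int_0^1\min\{q(1-p),\,p(1-q)\}\,\max\{-I_Y''(q),\,-I_Z''(q)\}\,dq.\tag{6}$$

### D. Example: Side Information Behind an Access Bit

Let $K=2$, $\mathcal S=\{1,2\}$, $\nu(s)=s$, $\mathcal A=\{0,1\}$ and $\Lambda=0$. The source is $X=(W,P,D)$, with independent components, where $P$ and $D$ are fair bits. Two channels $p(y'|w)$ and $p(z'|w)$ are given.

The decoder in control observes $Y=(Y',D')$. Here $D'=D$ if its action equals the access bit $P$, and $D'$ is an independent fair bit otherwise. The other decoder observes $Z=(Z',P,D)$.

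Let $I'=I(W;Y')+I(W;Z')$, and let $\Phi'$ be the join of the two given channels at the pmf of $W$. Let $R^*$ be the minimum of $R_b$ when $R_1=R_2=0$.

**Corollary 2.** If $I'\le1$, then

$$R^*=H(W)+\frac{1+e^*-I'}2,\tag{7}$$

where $e^*$ is the unique solution in $[0,1/2]$ of

$$h(e^*)+\frac{e^*}2=\frac{1+I'}2-\Phi'.\tag{8}$$

With non-adaptive actions, the minimum rate is $H(W)+1-\frac12\big(I'+\log\frac32\big)$.

*Proof.* Fix $p(s,a|x)$ and put $e=\Pr[A\ne P]$. Since $H(D'|X,S,A)=e$,

$$\sum_{j=1}^2I(X;V_j|S,A_j)=I(X;Y|S,A)+I(X;Z|S)\le I'+3-e .$$

Once $(P,D)$ is fixed, Lemma 1(b) shows that the join reduces to that of $Y'$ and $Z'$. Hence (3) gives

$$\Phi(X|S,A)\le H(P,D|S,A)+\Phi'\le h(e)+1+\Phi'.$$

Both bounds are attained when $S$ is a fair coin and $X$, $S$ and $A\oplus P$ are independent. For the second bound, apply (2) with $U=(P,D)$ and $V=Z$. This choice also equalizes the two individual constraints in (5). Therefore

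$$R^*=H(W)+\min_e\max\Big\{\frac{1+e-I'}2,\ 1-\Phi'-h(e)\Big\}.$$

The first term increases in $e$, and the second decreases on $[0,1/2]$. They cross in that interval because $I'/2\le\Phi'\le I'\le1$. This proves (7) and (8).

By [3, Theorem 1], the non-adaptive rate is the minimum over $p(s,a|x)$ of $H(X)-\min_jI(X;V_j|S,A)$. These two mutual informations sum to at most $I'+2+h(e)-e$. The choice above attains this bound and makes them equal. Finally, $\max_e[h(e)-e]=\log\frac32$. ∎

When $W$ is constant, adaptation lowers the rate from about $0.708$ to about $0.547$ bits.

Next let $W$ be a fair bit, let $Y'$ be the output of the S-channel of [1] with crossover probability $1/2$, and let $Z'$ be the output of its mirror image. For $q\le1/2$, the maximum in (6) equals $1/(q(2-q)\ln2)$. By symmetry,

$$\Phi'=\log\tfrac43\approx0.415 .$$

This lies strictly between $I(W;Y')=I(W;Z')\approx0.311$ and $I(W;Y',Z')=0.5$. We obtain $R^*\approx1.223$, against $1.396$ without adaptation. The cut-set bound, which has $I(X;Y,Z|S,A)$ in place of the join in (5), allows the rate $1.214$. It is therefore not tight.

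## III. Non-Existence of a Finite-Letter Characterization

It is natural to ask whether some other choice of auxiliary variables would remove the limit in Lemma 1(b). This section shows that none does.

Fix the alphabets of the problem. A *finite-letter formula* is an expression in finitely many random variables on fixed finite alphabets. It may use their probabilities and entropies, real constants, arithmetic, equality and inequality constraints, and finitely many suprema and infima. The number of variables and their alphabet sizes may depend in any way on the alphabets of the problem. Expressions involving a fixed number of source letters are thus included.

Every such formula defines a function that is first-order definable, with real parameters, in the structure $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. We call such functions *definable*.

**Proposition 3.** Let $K=2$, $R_1=R_2=0$ and $\Lambda=0$.

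(a) There are finite alphabets for which the minimum rate in the model of Sec. II-A is not a definable function of the source pmf and the channel probabilities. In particular, no finite-letter formula gives this rate for all pmfs on those alphabets.

(b) The same holds for the model with no common action in which each decoder $j$ adaptively operates its own VM $p(v_j|x,a_j)$ on every sample.

The proof is in Appendix D. It recovers the function $\arcsin$ from the rate (7) by definable operations, which contradicts [19].

*Remark 3.* It follows that no number of layers $T$ depending only on the alphabets makes the inner bound of Proposition 2(a) exact.

## IV. Concluding Remarks

When several nodes measure the source, it can be strictly suboptimal to place all control information in a base layer that every node reads. For decoders that take turns, the optimal lossless code hides control signals behind earlier data. Its performance is described exactly by the join, which is computable but in general has no finite-letter expression.

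Three cases are not solved here: simultaneous private actions on the same sample, different channels at the non-controlling decoders when $K>2$, and lossy reconstruction. For the first, Proposition 3(b) shows that a general solution cannot be a finite-letter formula.

## Appendix A: Converse Proof for Proposition 1

We repeatedly use the following fact. Let $U$ be the output of a fixed channel with input $\bar X$, and let each $g_u$ be concave. Then $\sum_up(u)g_u(p(\cdot|u))$ is concave in $p(\bar x)$. Indeed, each term is the perspective of $g_u$ evaluated at the vector $(p(\bar x)p(u|\bar x))_{\bar x}$, which is linear in $p(\bar x)$.

**Lemma 2 (chain rule under adaptation).** Let $O_j$, $j\in J$, be the outputs of channels with input $\bar X$, and let $F$ be their join. Let $X$ be a function of $\bar X$. Extend each channel by one further observation with fresh noise, and let $F^+$ be the join of the extended channels.

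(i) If every channel is extended by an output $Z$ of $p(z|x)$, then $F^+(\bar X)\le F(\bar X)+I(X;Z)$.

(ii) Suppose instead that one channel $k$ is extended by an output $Y$ of $p(y|x,A)$, where $A$ is a function of $O_k$, and that all the others are extended by $Z$. Then

$$F^+(\bar X)\le F(\bar X)+\Phi(X|A).$$

*Proof.* For (i), let $G_0=F(\bar X|Z)+I(X;Z)$, viewed as a function of $p(\bar x)$. For every $j\in J$,

$$G_0-I(\bar X;O_j,Z)=F(\bar X|Z)-I(\bar X;O_j|Z).\tag{9}$$

This is concave by the fact above, because $F-I_{O_j}$ is concave and $O_j-\bar X-Z$ is a Markov chain. Thus $G_0$ is admissible. Hence $F^+\le G_0\le F(\bar X)+I(X;Z)$, where the last step uses the concavity of $F$.

For (ii), let

$$G=G_0+\Phi(X|O_k)-I(X;Z|O_k).$$

Here each value of $O_k$ determines the action, and hence the join that is used. For $j\ne k$,

$$G-I(\bar X;O_j,Z)=\big[G_0-I(\bar X;O_j,Z)\big]+\big[\Phi(X|O_k)-I(X;Z|O_k)\big].$$

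For channel $k$, we have $I(\bar X;O_k,Y)=I(\bar X;O_k,Z)-I(X;Z|O_k)+I(X;Y|O_k)$, and so

$$G-I(\bar X;O_k,Y)=\big[G_0-I(\bar X;O_k,Z)\big]+\big[\Phi(X|O_k)-I(X;Y|O_k)\big].$$

In both displays the first bracket is concave by (9). The second is concave by the admissibility of $\Phi$ and the fact above. Since $G$ vanishes at the point masses, it is admissible for the extended channels. Therefore

$$F^+(\bar X)\le G\overset{(a)}=F(\bar X|Z)+I(Z;O_k)+\Phi(X|O_k)\overset{(b)}\le F(\bar X)+\Phi(X|A).$$

Step $(a)$ uses the Markov chain $O_k-X-Z$. Step $(b)$ uses (2) for the join $F$, with $U=Z$ and $V=O_k$, together with the concavity of $\Phi$ for each action. ∎

Consider now a code as in Definition 2, and let $\epsilon'=1/n+\epsilon\log|\mathcal X|$. Let $Q$ be uniform on $[1,n]$ and independent of everything else, and put $(X,S,A)=(X_Q,S_Q,A_Q)$. Then $\mathrm E[\Lambda(S,A)]\le\Gamma+\epsilon$, and

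$$nR_b\ge I(X^n;S^n)\ge\sum_iI(X_i;S_i)\ge nI(X;S).$$

By Fano's inequality, for every $j$,

$$n(H(X)-R_b-\epsilon')\le H(X^n|M_b)-n\epsilon'\le I(X^n;M_j,V_j^n|M_b).\tag{10}$$

The right side of (10) is at most

$$nR_j+\sum_iI(X_i;V_{j,i}|M_b,M_j,V_j^{i-1})\le n\Big[R_j+I_j(X;Y|A)+\sum_{k\ne j}I_k(X;Z)\Big].$$

The last step holds because the conditioning determines $S_i$, and also $A_i$ when $\nu(S_i)=j$, and because mutual information is concave in the input pmf. This gives (4b) up to $\epsilon'$.

For (4c), fix $J$ and a value $m$ of $M_b$, which fixes $S^n=s^n$. Take as input alphabet the set of sequences $x^n$ with $p(x^n|m)>0$. Let $F_i$ be the join of the channels

$$x^n\mapsto(M_j,V_j^i),\qquad j\in J,$$

evaluated at $p(x^n|m)$. By Lemma 1(a),

$$F_0\le I(X^n;(M_j)_{j\in J}|M_b=m)\le n\sum_{j\in J}R_j,$$

and $F_n\ge I(X^n;M_j,V_j^n|M_b=m)$ for each $j\in J$.

The message $M_j$ does not depend on the noise of decoder $j$. Lemma 2 therefore applies at every step and gives

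$$F_i-F_{i-1}\le\begin{cases}\Phi(X_i|A_i,M_b=m),&\nu(s_i)\in J,\\ I(X_i;Z_i|M_b=m),&\nu(s_i)\notin J,\end{cases}$$

where $Z_i$ is an output of $p(z|X_i,s_i)$. We sum over $i$ and average over $m$. By concavity, we may then drop the conditioning on $(M_b,Q)$ while keeping $S$. The right side of (10) is thus at most

$$n\Big[\sum_{j\in J}R_j+\sum_{j\in J}\Phi_j(X|A)+\sum_{k\notin J}I_k(X;Z)\Big].$$

This is (4c) up to $\epsilon'$. The same pmf $p(s,a|x)$ appears in all the bounds, and every term is continuous in it. Letting $n\to\infty$ and $\epsilon\to0$ along a convergent subsequence of these pmfs completes the proof. Compactness also shows that the set described by (4) is closed. ∎

## Appendix B: Achievability Proof for Proposition 1

Fix $p(s,a|x)$, rates satisfying (4), and $\epsilon>0$.

*Layers.* Put $U_0=A$. By Lemma 1(b), applied to each $(s,a)$, there are an integer $T$ and a pmf $p(u_1^T|x,s,a)$ such that, for every $j$,

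$$\sum_{t=1}^T\max\{I_j(U_t;Y|U_0^{t-1}),\,I_j(U_t;Z|U_0^{t-1})\}\ge\Phi_j(X|A)-\epsilon .\tag{11}$$

By appending a layer, we may assume $U_T=X$. Define

$$\alpha_{j0}=I_j(X;A),\qquad \alpha_{jt}=I_j(X;U_t|U_0^{t-1},Y)\quad(t\ge1),$$

$$\beta_{jt}=I_j(X;U_t|U_0^{t-1},Z)\quad(t\ge0),$$

and

$$c_j=\alpha_{j0}-\beta_{j0}=I_j(A;Z),\qquad d_j=\sum_{t\ge1}(\alpha_{jt}-\beta_{jt})^+,\qquad f_j=\sum_{t\ge1}(\beta_{jt}-\alpha_{jt})^+ .$$

For $t\ge1$ we have $\beta_{jt}-\alpha_{jt}=I_j(U_t;Y|U_0^{t-1})-I_j(U_t;Z|U_0^{t-1})$. The chain rule and (11) then give

$$\sigma_j:=c_j+d_j-f_j=I_j(X;Z)-I_j(X;Y|A),$$

$$c_j-f_j\le I_j(X;Z)-\Phi_j(X|A)+\epsilon,$$

$$L:=\sum_{j,t}\min\{\alpha_{jt},\beta_{jt}\}+\sum_jf_j=\sum_{j,t}\beta_{jt}=H(X|S,Z).$$

Consequently (4b) and (4c) imply, for all $j$ and all nonempty $J$,

$$R_b\ge I(X;S)+L+\sigma_j-R_j,\tag{12}$$

$$R_b+K\epsilon\ge I(X;S)+L+\sum_{j\in J}(c_j-f_j-R_j).\tag{13}$$

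*The code for one block.* On a block of $N$ samples we use successive Wyner–Ziv coding. The encoder covers the source with a codeword $S^N$, at rate slightly above $I(X;S)$. On the positions with $\nu(S_i)=j$, it then selects codewords for $U_0,\dots,U_T$ in succession. These come from conditional codebooks of rates slightly above $I_j(X;U_t|U_0^{t-1})$. We call them layers $(j,0),\dots,(j,T)$.

Each codeword index is assigned an independent, uniformly random binary *label*. Suppose that the selected actions are applied, and that a decoder knows $S^N$ and the layers $(j,t')$ with $t'<t$. For any $\delta>0$, the covering, conditional typicality and packing lemmas [20] show that, with probability tending to one as $N\to\infty$:

- decoder $j$ recovers layer $(j,t)$ from the first $N(\alpha_{jt}+\delta)$ bits of its label, and needs no measurement when $t=0$;
- any other decoder recovers it from the first $N(\beta_{jt}+\delta)$ bits and its own measurements.

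Fix codebooks and labels with this property. A decoder that has recovered a layer knows its entire label. We call the shorter of the two prefixes the *head* of the label, and the rest of the longer prefix its *tail*.

Below, lengths are in units of $N$ bits. We suppress rounding and $\delta$, which change the rates by $O(\delta)+o(1)$.

*Schedule.* We use $B$ blocks and rounds $r=0,\dots,B+T$. The indices of all the codewords $S^N$ are broadcast directly. Layer $(j,t)$ of block $b$ is *due* in round $b+t$. Labels of nonexistent blocks are zero. The tails due in a given round form three strings for each $j$:

| String | Tails of layers $(j,t)$ with | Length | Needed by |
|---|---|---|---|
| $\mathbf c_j$ | $t=0$ | $c_j$ | decoder $j$ |
| $\mathbf d_j$ | $t\ge1$, $\alpha_{jt}>\beta_{jt}$ | $d_j$ | decoder $j$ |
| $\mathbf f_j$ | $t\ge1$, $\alpha_{jt}<\beta_{jt}$ | $f_j$ | all other decoders |

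Let $\mathbf n_j$ be the concatenation $(\mathbf c_j,\mathbf d_j)$, and let $\tilde{\mathbf n}_j$ be $\mathbf n_j$ truncated or padded with zeros to length $f_j$. The *base string* of round $r$ consists of all the strings $\mathbf f_j\oplus\tilde{\mathbf n}_j$, followed by all the heads due in round $r+1$. Its length is $L$.

The message $M_j$ carries the next part of $\mathbf n_j$, of length at most $R_j$. What is left of $\mathbf n_j$ is called its *remainder*. The remainder has length $(\sigma_j-R_j)^+$, of which $(c_j-f_j-R_j)^+$ comes from $\mathbf c_j$. The broadcast for the round takes one of two forms.

*Case 1: $\max_j(\sigma_j-R_j)\ge0$.* Let

$$L'=\max\Big\{\max_j(\sigma_j-R_j),\ \sum_j(c_j-f_j-R_j)^+\Big\}.$$

Write each remainder into its own zero-filled vector of length $L'$. Place the bits so that those coming from different strings $\mathbf c_j$ occupy disjoint positions. Broadcast the base string and the modulo-2 sum of these $K$ vectors. By (12) and (13), the total $I(X;S)+L+L'$ is at most $R_b+K\epsilon$.

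*Case 2: $\sigma_j<R_j$ for all $j$.* All remainders are empty. Put $L''=\min\{L,\min_j(R_j-\sigma_j)\}$. Once decoder $j$ knows $\mathbf f_j$, it knows a part of the base string of length $\sigma_j^-$, namely the part where $\mathbf n_j$ was padded. The spare length $R_j-\sigma_j^+$ of $M_j$ is used to give it further positions, so that it knows a part of length at least $L''$.

Group the bits into symbols of $\mathrm{GF}(2^{\lceil\log N\rceil})$, with all strings rounded to whole symbols. Broadcast a Reed–Solomon syndrome of the base string, of length $L-L''$. Together with any known part of length $L''$, the syndrome determines the base string. By (4a) and (12), $I(X;S)+L-L''\le R_b$.

*Decoding.* We claim that, after round $r$, every decoder has measured the blocks up to $r$, knows all layers due up to round $r$, and knows all heads due in round $r+1$. Nothing is due in round 0, so the induction starts. In round $r$, decoder $j$ proceeds as follows.

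1. It recovers each due layer with $t\ge1$ for which it needs only the head. The preceding layers and the measurements are available by induction. It now knows $\mathbf f_j$, and $\mathbf d_k$ for every $k\ne j$.
2. It obtains the base string, using the syndrome in Case 2. It recovers $\mathbf c_j$ from the base string, from $M_j$ and, in Case 1, from the sum vector. At the positions of $\mathbf c_j$ in that vector, the other summands contain only zeros or bits of the known strings $\mathbf d_k$.
3. It recovers its actions for block $r$ and measures that block. From the heads and these measurements it recovers layer $(k,0)$ of block $r$, and hence $\mathbf c_k$, for every $k\ne j$.
4. It now knows $\mathbf n_k$ for all $k\ne j$. Cancelling these strings yields every $\mathbf f_k$ and all of $\mathbf d_j$. It then recovers the remaining due layers.

This proves the claim. The actions on block $r$ depend only on the messages and on measurements of earlier blocks, as Definition 1 requires.

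Since $U_T=X$, decoder $j$ ends with the entire source. It can therefore compute $M_{j+1}$, which was defined as a function of the source. Until the first error, the system behaves as if all selected actions were applied. A union bound over the $B$ blocks thus shows that the error probability vanishes as $N\to\infty$. Typicality and the boundedness of $\Lambda$ give the cost constraint. The extra rounds multiply the rates by at most $(B+T+1)/B$. Letting $B\to\infty$ and $\delta,\epsilon\to0$ completes the proof. ∎

## Appendix C: Proof of Lemma 1 and Proposition 2

*Lemma 1(a).* If $G$ is admissible, then $G-I_V$ is concave and nonnegative at the vertices of the simplex. It is therefore nonnegative everywhere. An infimum of nonnegative concave functions is nonnegative and concave. Hence $\Phi$ is admissible and $\Phi\ge I_V$. It is concave because $\Phi=(\Phi-I_V)+I_V$.

The mutual information with all the outputs is admissible, since conditional mutual information is concave in the input pmf. Inequality (2) is Jensen's inequality for $\Phi-I_V$.

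*Lemma 1(b).* Define

$$(\mathsf E_Vg)(X)=\sup_{p(u|x)}\{I(U;V)+g(X|U)\}.$$

Then $\mathsf E_Vg-I_V$ is the upper concave envelope of $g-I_V$. The operator $\mathsf E_V$ is monotone and satisfies $\mathsf E_Vg\ge g$. It fixes $\Phi$ by (2). Since $\Phi^{(T)}=(\mathsf E_Y\mathsf E_Z)^T0$,

$$\Phi^{(T)}\le\mathsf E_Z\Phi^{(T)}\le\Phi^{(T+1)}\le\Phi .$$

Let $G$ be the common limit of the first three terms. Both $G-I_Y$ and $G-I_Z$ are limits of concave functions. Thus $G$ is admissible, and $G=\Phi$.

*Lemma 1(c).* The left inequality is concavity. For the right one, generate the layers and the channel outputs independently of $E$ given $X$. For $V\in\{Y,Z\}$,

$$I(U_t;V|U^{t-1})\le I(U_t;E|U^{t-1})+I(U_t;V|U^{t-1},E).$$

Summing over $t$ proves (3) for $\Phi^{(T)}$, and a limit gives it for $\Phi$. Since $0\le G\le\log|\mathcal X|$, it follows that, for all pmfs $p,q$ and all $\eta\in[0,1]$,

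$$|G((1-\eta)p+\eta q)-G(p)|\le\omega(\eta):=h(\eta)+\eta\log|\mathcal X|.\tag{14}$$

The same bound holds for $I_Y$ and $I_Z$. Two pmfs at total variation distance $\eta$ are both of the form $(1-\eta)p+\eta q$ with a common $p$. Their values under $G$ therefore differ by at most $2\omega(\eta)$. ∎

*Proposition 2(a).* The cardinality bound is Carathéodory's theorem applied to each envelope.

Fix $\delta>0$. By (14), we can compute from $\delta$ and $|\mathcal X|$ a finite set $\mathcal N$ of pmfs with the following property: each $p$ has a neighbor in $\mathcal N$ at which every $\Phi^{(T)}$ differs from $\Phi^{(T)}(p)$ by at most $\delta/4$. The sum of $\Phi^{(T)}$ over $\mathcal N$ is nondecreasing in $T$ and at most $|\mathcal N|\log|\mathcal X|$. Its increment is thus at most $\delta/2$ for some $T\le 1+2|\mathcal N|\delta^{-1}\log|\mathcal X|$.

For this $T$, put $g=\Phi^{(T)}$. Then $\mathsf E_Vg\le\Phi^{(T+1)}\le g+\delta$ everywhere, for both $V=Y$ and $V=Z$. Hence $g-I_V$ is within $\delta$ of a concave function.

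We now smooth $g$ into an admissible function. Let $\xi$ be a random pmf with a fixed smooth density, compactly supported in the interior of the simplex. For a bounded function $\varphi$, let

$$\bar\varphi(p)=\mathrm E\,\varphi((1-\eta)p+\eta\xi).$$

This operation preserves concavity. Differentiating the density shows that the Hessian of $\bar\varphi$ has norm at most $2C\eta^{-2}\sup|\varphi|$, with $C$ computable from $|\mathcal X|$. Therefore

$$\bar g-\bar I_V+C\delta\eta^{-2}(1-\|p\|_2^2)$$

is concave for both channels.

The function $I_V-\bar I_V$ is also concave. Up to affine terms, it is an average of functions $H(q)-H((1-\eta)q+\eta q')$, where $q$ is the output pmf and $q'$ is fixed. The second derivative of such a function in a direction $w$ is

$$\frac1{\ln2}\sum_v w_v^2\Big[\frac{(1-\eta)^2}{(1-\eta)q_v+\eta q'_v}-\frac1{q_v}\Big]\le0 .$$

It follows from these facts and (14) that

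$$\bar g+(I_Y-\bar I_Y)+(I_Z-\bar I_Z)+C\delta\eta^{-2}(1-\|p\|_2^2)+2\omega(\eta)$$

is admissible. Using (14) once more, we obtain $\Phi\le g+5\omega(\eta)+C\delta\eta^{-2}$. Choose $\eta$, and then $\delta$, so that the excess is at most $\epsilon$. Since $\Phi^{(T)}$ increases with $T$, the upper bound on $T$ found above serves for all channels.

*Proposition 2(b).* Let $\kappa=\max\{-I_Y'',-I_Z''\}$, so that $0\le\kappa\le-h''$. Let $F$ be the integral in (6). It satisfies $0\le F\le h$ and $F''=-\kappa$, and is therefore admissible. Any admissible $G$ satisfies $G''\le-\kappa$ in the sense of measures on $(0,1)$. Thus $G-F$ is concave there, with nonnegative limits at both endpoints. Hence $G\ge F$. ∎

## Appendix D: Proof of Proposition 3

We use Bianconi's theorem [19]: *no restriction of the sine function to a nonempty open interval is definable in $\mathbb R_{\exp}$, even with real parameters.* We also use the fact that a pointwise limit of a definable family, along a real parameter, is definable. This holds because the definition of a limit is first order.

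Consider the example of Sec. II-D with $W=(W_1,W_2)\in\{0,1\}^2$. The alphabets of $Y'$ and $Z'$ will be fixed in Step 1. Suppose that $R^*$ is definable. Then (7) gives $e^*$, and (8) gives $\Phi'$. So $\Phi'$ is a definable function of the pmf $p$ of $W$ and of the two channels, on the set where $I'\le1$.

For a function $\Delta$ on the simplex, define

$$\Psi[\Delta]=\inf\{\psi:\ \psi\text{ and }\psi-\Delta\text{ are concave, and }\psi\ge0\text{ at the vertices}\}.$$

By Definition 3, $\Phi'-I_{Z'}=\Psi[I_{Y'}-I_{Z'}]$. The map $\Psi$ is positively homogeneous, and it is unchanged when an affine function is added to $\Delta$. If the Hessian of $\Delta-\Delta'$ has norm at most $2\epsilon$, then

$$|\Psi[\Delta]-\Psi[\Delta']|\le\epsilon,\tag{15}$$

as one sees by adding $\epsilon(1-\|p\|_2^2)$ to a feasible $\psi$.

Let $u=\Pr[W_1=1]$ and $v=\Pr[W_2=1]$, both of which are linear in $p$. Define

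$$\mu(u,v)=(1-u)^2+v^2-1,\qquad M_\pm(u,v)=\int_0^v\!\!\int_0^u\mu^\pm(u',v')\,du'\,dv',$$

$$\psi_\pm=(1-u)(1-v)M_\pm,\qquad \rho=\psi_+-\psi_- .$$

Since $\mu^+-\mu^-=\mu$, the function $\rho$ is a polynomial of degree six. For $\lambda>0$, put

$$\Delta_\lambda=\lambda v(1-v)-\lambda u(1-u)+\rho .$$

*Step 1: $\Psi[\Delta_\lambda](p)$ is definable in $(\lambda,p)$.* Homogenize $\Delta_\lambda$ using $\sum_wp(w)=1$. Sixth powers of linear forms span the forms of degree six. Hence

$$\Delta_\lambda=\sum_i(a_i+\lambda b_i)\,l_i(p)^6$$

for a fixed finite list of constants $a_i,b_i$ and linear forms $l_i(p)=\sum_wl_{iw}p(w)$.

The function $h$ is analytic at $1/2$, with $h^{(6)}(1/2)\ne0$. As $t\to0$,

$$\frac1{t^6h^{(6)}(1/2)}\sum_{m=0}^6(-1)^m\binom6m h\big(\tfrac12+mtz\big)\longrightarrow z^6 ,\tag{16}$$

uniformly for bounded $z$, together with the first two derivatives in $z$.

For small $t>0$, let channel $(i,m)$ have a binary output that equals 1 with probability $\frac12+mt\,l_{iw}$ on input $w$. Its mutual information is $h(\frac12+mt\,l_i(p))$ minus a linear function of $p$. Set

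$$\theta_{im}=\frac{(a_i+\lambda b_i)(-1)^m\binom6m}{h^{(6)}(1/2)},\qquad\Theta=\sum_{i,m}|\theta_{im}|>0 .$$

The channel to $Y'$ selects $(i,m)$ with probability $\theta_{im}^+/\Theta$ and reports this pair along with the output of channel $(i,m)$. With the remaining probability it outputs an erasure. The channel to $Z'$ is defined in the same way from $\theta^-_{im}$.

The output alphabets do not depend on $(\lambda,t)$, the transition probabilities are definable in $(\lambda,t)$, and $I'\le1$. By (15) and (16),

$$\Psi[\Delta_\lambda]=\lim_{t\downarrow0}\ \Theta\,t^{-6}(\Phi'-I_{Z'}),$$

which is definable.

*Step 2: a limit in $\lambda$.* Let $p_{u,v}$ be the product pmf with marginals $u$ and $v$. We show that, for $u,v\in[0,1)$,

$$\lim_{\lambda\to\infty}\big\{\Psi[\Delta_\lambda](p_{u,v})-\lambda v(1-v)\big\}=\psi_+(u,v).\tag{17}$$

For the upper bound, note that $\mu^\pm$ are Lipschitz on the unit square. Thus $\psi_\pm$ have Lipschitz gradients, and their second derivatives are bounded almost everywhere by a constant $C$. Since $\mu^+$ is nonnegative and nonincreasing in $u$,

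$$\partial_u^2\psi_+=(1-v)\big[(1-u)\,\partial_u^2M_+-2\,\partial_uM_+\big]\le0 .$$

Likewise $\mu^-$ is nonnegative and nonincreasing in $v$, so $\partial_v^2\psi_-\le0$.

Let $\zeta=u(1-u)+v(1-v)$, and take

$$\psi=\lambda v(1-v)+\psi_++\epsilon\zeta,\qquad\text{so that}\qquad\psi-\Delta_\lambda=\lambda u(1-u)+\psi_-+\epsilon\zeta .$$

Each of these functions has a Hessian in $(u,v)$ with one diagonal entry at most $-2\epsilon$, the other at most $C-2\lambda$, and off-diagonal entries at most $C$ in absolute value. Both are therefore concave once $2\epsilon(2\lambda-C)\ge C^2$. Also, $\psi$ vanishes at the vertices, so it is feasible. Since $\epsilon>0$ is arbitrary, the limit superior in (17) is at most $\psi_+$.

For the lower bound, let $\psi$ be any feasible function for $\Delta_\lambda$, and set

$$\chi(u,v)=\psi(p_{u,v})-\lambda v(1-v).$$

The pmf $p_{u,v}$ is affine in each variable separately. Hence $\chi$ is concave in $u$, and $\chi-\rho$ is concave in $v$. The polynomial $\rho$ vanishes on the boundary of the square, and $\chi\ge0$ at the corners. It follows that $\chi\ge0$ on the entire boundary.

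If $\varphi$ is concave on $[0,1]$ and $\varphi(1)\ge0$, then $\varphi(x)/(1-x)$ is nondecreasing on $[0,1)$. Put $\tilde\chi=\chi/((1-u)(1-v))$. We conclude that $\tilde\chi$ is nondecreasing in $u$, and that $\tilde\chi-(M_+-M_-)$ is nondecreasing in $v$.

Fix $(u,v)$ and let $\gamma(v')=\min\{u,\,1-\sqrt{1-v'^2}\}$, which is nondecreasing. Within $[0,u)\times[0,v]$, the set $\{\mu>0\}$ is $\{u'<\gamma(v')\}$. Given a partition $0=v_0<\dots<v_k=v$, follow the staircase from $(0,0)$ to $(u,v)$ that rises from $v_i$ to $v_{i+1}$ at abscissa $\gamma(v_i)$. The two monotonicity properties give

$$\tilde\chi(u,v)\ge\tilde\chi(0,0)+\sum_{i=0}^{k-1}\int_{v_i}^{v_{i+1}}\!\!\int_0^{\gamma(v_i)}\mu(u',v')\,du'\,dv' .$$

Here $\tilde\chi(0,0)\ge0$, and the sum tends to $M_+(u,v)$ as the mesh tends to zero. Thus $\chi\ge\psi_+$, which proves (17).

*Step 3: the contradiction.* By Steps 1 and 2, $M_+$ is definable on $[0,1)^2$, and so is its limit as $u\to1$. Direct integration gives

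$$\begin{aligned}M_+(1,v)&=\int_0^v\Big[x^2-\frac23+\frac23(1-x^2)^{3/2}\Big]dx\\&=\frac{v^3-2v}3+\frac{v(5-2v^2)\sqrt{1-v^2}}{12}+\frac14\arcsin v .\end{aligned}$$

Hence $\arcsin$ is definable on $(0,1)$, and so $\sin$ is definable on $(0,\pi/2)$. This contradicts Bianconi's theorem and proves part (a).

For part (b), let one source symbol consist of two independent copies of $(W,P,D)$. The VM of decoder $j$ returns the output $Y$ for copy $j$, under action $a_j$, and the output $Z$ for the other copy.

A code of length $n$ for this model is a code of length $2n$ for Sec. II-D with $S^{2n}=(1,2,1,2,\dots)$. So its rate is asymptotically at least $2R^*$. Conversely, the optimal $S$ in Corollary 2 is uniform and independent of $X$. The codeword $S^N$ in Appendix B may therefore be fixed to the alternating sequence. That code selects all the actions of a block before measuring it, so it is also a code for the two separate VMs. The minimum rate is thus exactly $2R^*$, which is not definable. ∎
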